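# Optimal learning of the weights in deep USV networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a deep network can be learned from examples when each weight matrix is a product $USV$ of two frozen random rotations and a trainable diagonal matrix. Gabrié et al. introduced these networks and asked whether the replica method can describe their optimal learning. We obtain three results, valid at any fixed depth for centered Lipschitz activations. (i) We prove single-letter formulas for the mutual information and the Bayes-optimal generalization error, when the number of examples is proportional to the number of weights. The order parameters are the overlaps of the weights and those of the back-propagated readout vector. (ii) We prove a simpler formula when $S$ has between $n\ln n$ and $o(n^2)$ trainable entries, where $n$ is the width. (iii) In this second regime and for odd activations, we show that the optimal error is constant up to a critical sample size, where it drops discontinuously.

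---

How many examples does a deep network need? Exact answers are known for the perceptron [2] and for networks with finitely many hidden units [3]. For deep networks as wide as their input, the rigorous analysis of [5] covers a regime with so few examples that only a linear function is learned. The regime in which the hidden layers themselves are learned has been treated by heuristic methods [7].

Gabrié et al. [1] proposed a class of deep non-linear models built from *USV-layers*, in which only the singular values of the weight matrices are trained. They used a replica formula to evaluate the entropies of the hidden layers for given weights. Their paper ends by asking whether the same method can describe the optimal learning of the weights. We answer this question for centered activations, with a formula and its proof (Section 1). The formula contains a multi-layer potential of their type, applied to the network run *backwards*. Section 2 treats layers with almost $n^2$ trainable weights, and Section 3 describes the learning curves. The theorems are proved in the Supplementary Material.

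## 1. Multi-layer model and main theoretical results

**A deep teacher with constrained weights—** The network has $L$ hidden layers of width $n$:

$$t_0=x,\quad z_\ell=W_\ell t_{\ell-1},\quad t_\ell=\varphi_\ell(z_\ell),\quad W_\ell=U_\ell S_\ell V_\ell,\quad \lambda_\theta(x)=\frac{a\cdot t_L}{\sqrt n}.$$

The activations $\varphi_\ell$ act componentwise. The matrices $\omega=(U_\ell,V_\ell)_{\ell\le L}$ are independent and Haar distributed on $\mathrm O(n)$, and $S_\ell=\mathrm{diag}(s_\ell)$. The weights are $\theta=(s_1,\dots,s_L,a)$. Under the prior their entries are independent, with law $P_\ell$ for $s_\ell$ and $P_{L+1}$ for $a$.

A teacher $\theta^*$ is drawn from the prior, independently of $\omega$. It labels $m$ independent inputs $x_\mu\sim\mathcal N(0,I_n)$ by $y_\mu\sim P_{\rm out}(\cdot\mid\lambda_{\theta^*}(x_\mu))$. The student knows the model and the data $\mathcal D=(\omega,(x_\mu,y_\mu)_{\mu\le m})$.

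Below, $G,G',Z,\zeta_1,\zeta_2,\zeta_3$ are independent standard normal variables. We assume:

- **(H1)** Each $P_\ell$ has bounded support and second moment $1$.
- **(H2)** Each $\varphi_\ell$ is Lipschitz and $\mathcal C^1$ outside a finite set, with $\mathbb E\varphi_\ell(G)=0$ and $\mathbb E\varphi_\ell(G)^2=1$. Either all the $\varphi_\ell$ are odd, or $P_{L+1}$ has mean zero.
- **(H3)** Either the channel is *regular*, meaning $\mathrm{KL}(P_{\rm out}(\cdot|\lambda)\,\|\,P_{\rm out}(\cdot|\lambda'))\le C(\lambda-\lambda')^2$, or it has finitely many outputs, whose probabilities are almost everywhere continuous in $\lambda$.

The second moments are normalizations, since scale factors can be moved into the next activation or into the channel. The hypotheses cover linear, tanh and hardtanh layers, and the ReLU minus its Gaussian mean when the readout is centered. They cover noisy regression, as well as logistic, probit and noiseless classification.

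**Order parameters—** Propagate the readout backwards through the linear parts of the network:

$$g_L=a,\qquad g_{\ell-1}=W_\ell^\intercal g_\ell. \tag{1}$$

Two networks $\theta,\theta'$ have $d=2L+1$ overlaps $Q=(q,p)$:

$$q_\ell=s_\ell\cdot s'_\ell/n\quad(1\le\ell\le L),\qquad p_\ell=g_\ell\cdot g_\ell'/n\quad(0\le \ell\le L).$$

If the pair $(\theta,\theta')$ is independent of $\omega$, then $p_{\ell-1}\approx q_\ell p_\ell$. A teacher and its student are not jointly independent of $\omega$, so the $p_\ell$ have to be kept as free parameters.

Let $K_\ell(r)=\mathbb E[\varphi_\ell(G)\varphi_\ell(rG+\sqrt{1-r^2}\,G')]$, and set

$$c_\ell=\mathbb E\varphi'_\ell(G),\qquad \tilde K_\ell(r)=K_\ell(r)-c_\ell^2r,\qquad b_\ell=c_{\ell+1}\cdots c_L,\qquad b_L=1.$$

The covariance of the outputs of the two networks will be

$$\xi(Q)=b_0^2p_0+\sum_{\ell=1}^Lb_\ell^2\,p_\ell\,\tilde K_\ell(\rho_\ell),\qquad \rho_1=q_1,\quad \rho_{\ell+1}=q_{\ell+1}K_\ell(\rho_\ell). \tag{2}$$

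By the Hermite expansion, $K_\ell$, $\tilde K_\ell$ and $\xi$ are power series with non-negative coefficients. Moreover $\xi(1,\dots,1)=1$.

**Replica formula—** We need three scalar channels. With $s\sim P_\ell$, define

$$j_\ell(h)=I(s;\sqrt h\,s+\zeta_1),$$

$$J_\ell(h,\kappa,\tau)=I\big(s,Z\,;\,\sqrt h\,s+\zeta_1,\ \sqrt\kappa\,sZ+\zeta_2,\ \sqrt\tau Z+\zeta_3\big).$$

With $\lambda=\sqrt\xi\,G+\sqrt{1-\xi}\,G'$ and $y\sim P_{\rm out}(\cdot|\lambda)$, define

$$\mathcal I(\xi)=I(\lambda;y\mid G). \tag{3}$$

For a function $F$ of one or several signal-to-noise ratios, put

$$F^*(Q)=\sup_{h\ge0}\Big\{F(h)-\tfrac12\,h\cdot(1-Q)\Big\}.$$

The transform of $\frac12\ln(1+h)$ is $R(p)=-\frac12[p+\ln(1-p)]$. The replica formula is

$$i(\alpha)=\inf_{Q\in[0,1)^d}\big\{\Phi(Q)+\alpha\,\mathcal I(\xi(Q))\big\}, \tag{4}$$

$$\Phi(Q)=j^*_{L+1}(p_L)+\sum_{\ell=1}^L\big[J_\ell^*(q_\ell,p_{\ell-1},p_\ell)-R(p_\ell)\big]. \tag{5}$$

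**Rigorous statement—**

**Theorem 1 (Mutual information).** *Assume (H1)–(H3). If $n\to\infty$ and $m/n\to\alpha\in(0,\infty)$, then $\frac1nI(\theta^*;\mathcal D)\to i(\alpha)$.*

The function $i$ is concave, hence differentiable outside a countable set. If the labels carry any information, that is if $\mathcal I(0)>0$, then $\mathcal I$ is continuous and strictly decreasing (Section S2). At a point of differentiability we can therefore define $\xi_*(\alpha)\in[0,1]$ by $\mathcal I(\xi_*)=i'(\alpha)$. It is also the limit of $\xi(Q)$ along any minimizing sequence in (4).

**Theorem 2 (Optimal generalization).** *In the setting of Theorem 1, assume that $\mathcal I(0)>0$ and that $i$ is differentiable at $\alpha$. Let $(x_{\rm new},y_{\rm new})$ be a fresh example. For every bounded measurable function $\chi$,*

$$\mathbb E[\chi(y_{\rm new})\mid\mathcal D,x_{\rm new}]\ \longrightarrow\ \mathbb E[\chi(y)\mid G]\quad\text{in law},$$

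*where $(G,y)$ is the channel (3) at $\xi=\xi_*(\alpha)$. In particular:*

- *for $y=\lambda+\sqrt\Delta\,\zeta_1$ with $\Delta>0$, the optimal mean squared error tends to $\Delta+1-\xi_*$;*
- *for $y=\mathrm{sign}(\lambda)$, the optimal probability of error tends to $\frac1\pi\arccos\sqrt{\xi_*}$.*

The proof has three steps. First, we show that posterior samples have asymptotically jointly Gaussian outputs, with covariance (2). The reason is that two samples carry only $O(n)$ nats about the rotations, which is too little to bias the passes of many test inputs through the network. Second, we compute the information cost (5) of given overlaps, by replacing the units of the chain (1) with Gaussian ones, one at a time. Third, we add the examples one at a time. The function $\xi$ is not convex in general, and Harris' correlation inequality takes the place of Jensen's inequality.

## 2. Tractable models with almost $n^2$ weights

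The diagonal constraint can be relaxed considerably. Let $k=k_n$ satisfy $\ln n\le k=o(n)$. For each layer fix any pattern with $k$ positions in every row and every column. On this pattern, $S_\ell$ has entries $s_{\ell,e}/\sqrt k$, with the $s_{\ell,e}$ independent of law $P_\ell$. Its other entries vanish.

We take $P_1,\dots,P_L$ centered. For a large enough constant $C_0$, the event $\max_\ell\|S_\ell\|_{\rm op}\le C_0$ then has probability tending to one [24]. We condition the prior on this event.

**Theorem 3 (Subquadratic number of weights).** *In this model, assume (H1)–(H3) and $m/(nk)\to\alpha\in(0,\infty)$. Then*

$$\frac1{nk}I(\theta^*;\mathcal D)\ \to\ i(\alpha):=\inf_{q\in[0,1)^L}\Big\{\sum_{\ell=1}^Lj_\ell^*(q_\ell)+\alpha\,\mathcal I\big(\xi(q,\mathbf 1)\big)\Big\}, \tag{6}$$

*and Theorem 2 holds with this function $i$.*

The limit depends neither on the patterns nor on the growth of $k$. The vectors $g_\ell$ now cost negligible information, which is why $p=\mathbf 1$.

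**Other related works—** In the inference problem of [1], the weights are known and the input is hidden. For Gaussian matrices its formula was proved at depth two in [1] and at all depths by Chen and Xia [9]. For orthogonally invariant matrices, formulas were proposed in [1, 10, 11]. The Legendre-transform form of (5) is due to Reeves [10]. Proposition 3 below is an instance of those formulas, and we prove it because our argument needs it.

For the learning of weights, Cui, Krzakala and Zdeborová [4] conjectured that a fully connected deep teacher seen through $O(n)$ examples is equivalent to a noisy linear one. Camilli, Tieplova, Bergamin and Barbier [5] proved this. One hidden layer with a quadratic activation and $O(n^2)$ examples is solved in [6].

The closest work is that of Barbier, Camilli, Nguyen, Pastore and Skerk [7]. They study fully connected networks near interpolation with the replica method, find specialization transitions, and note that products of weight matrices need order parameters of their own. Their analysis is heuristic, and from depth three on it requires activations with no linear or quadratic part. The central limit theorem for posterior samples on which such calculations rest is also left open in [8]. Proposition 1 proves it for the present models.

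Several ideas in the proof are borrowed:

- Sequential conditioning of random matrices comes from [14]. Selecting a good step by the chain rule is in the spirit of the pinning argument of [15].
- Deducing Gaussianity from products of gradients follows [16].
- Our interpolations descend from adaptive interpolation [12] and from the Hamilton–Jacobi approach [9, 13], where contact-point arguments and monotone gradients are standard.
- The test function in Section S1.6 adapts a convexity argument of Lions and Rochet [17].
- Section S1.4 uses the differential inequality behind the single-crossing property of the minimum mean squared error (MMSE) [19].

## 3. Learning curves

In this section $\mathcal I(0)>0$, and $\alpha$ ranges over the points where $i$ is differentiable.

**3.1 Beyond the linear part—** In both models, $\xi_*$ is non-decreasing because $i$ is concave. Taking the overlaps close to $1$ in (4) or (6) gives $i'(\alpha)\le i(\alpha)/\alpha\to0$. Hence $\xi_*(\alpha)\to1$ as $\alpha\to\infty$. The linear part of the teacher accounts only for the share $b_0^2$ of its variance. A USV network with diagonal $S_\ell$ thus learns the non-linear part to any fixed accuracy from $O(n)$ examples, in contrast with the fully connected networks of [5].

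**3.2 A specialization transition—**

**Corollary.** *In the model of Theorem 3, suppose that the activations are odd and not all linear. There is $\alpha_c\in(0,\infty)$ such that $\xi_*(\alpha)=b_0^2$ for $0<\alpha<\alpha_c$, while $\lim_{\alpha\downarrow\alpha_c}\xi_*(\alpha)>b_0^2$.*

*Proof.* Here $b_0^2<1$, so $I_0:=\mathcal I(b_0^2)>0$. We have $\rho_\ell\le q_1$, and oddness gives $\tilde K_\ell(\rho)\le\tilde K_\ell(1)\rho^3$. Hence $\xi(q,\mathbf 1)\le b_0^2+(1-b_0^2)q_1^3$. Since $\mathcal I$ is concave (Sections S1.2 and S1.7) and vanishes at $1$, we get $\mathcal I(\xi)\ge(1-q_1^3)I_0$.

As $P_1$ is centered and bounded, $j_1(h)\ge h/2-Ch^2$. Therefore $j_1^*(q_1)\ge cq_1^2$ for some $c>0$. The potential in (6) is thus at least

$$\alpha I_0+cq_1^2-\alpha I_0q_1^3,$$

and it equals $\alpha I_0$ at $q=0$. So $i(\alpha)=\alpha I_0$ for $\alpha\le c/I_0$. The ratio $i(\alpha)/\alpha$ is non-increasing and tends to $0$, so this equality holds exactly on an interval $(0,\alpha_c]$.

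For $\alpha>\alpha_c$, near-minimizers have $q_1>c/(\alpha I_0)$. Hence $i(\alpha)-\alpha i'(\alpha)\ge c^3/(\alpha I_0)^2$. Letting $\alpha\downarrow\alpha_c$ gives $i'(\alpha_c+)<I_0$. ∎

**3.3 Generalization without compression—** A student drawn from the posterior has, jointly with $\omega$, the same law as the teacher. The entropies and mutual informations of its hidden layers, as measured in [1], therefore have a law that does not depend on $m$. They stay unchanged along the whole optimal learning curve, including at the transition $\alpha_c$.

## 4. Conclusion and perspectives

Optimal learning in deep USV networks is described exactly by a variational problem in $2L+1$ overlaps, and by $L$ overlaps in the denser model. Three questions remain open. Activations with non-zero mean, such as the unshifted ReLU, create a forward chain of mean activities in addition to (1), which we do not treat. Our Gaussian equivalence stops short of $k$ proportional to $n$. Finally, the results are information-theoretic, and do not say when gradient descent or message passing reaches the optimal error.

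---

# Supplementary Material

## S1. Proof of the replica formulas

### S1.1 Problem statement and tools

We prove Theorems 1 and 3 together. Put $N=nk$, with $k=1$ in the diagonal model, and $q_\ell=s_\ell\cdot s_\ell'/N$. In the model of Theorem 3, set $\Phi(Q)=\sum_{\ell\le L} j_\ell^*(q_\ell)$. Let $H=\mathcal I\circ\xi$. Since $H$ is continuous and non-increasing in $p$, both theorems assert that

$$I(\theta^*;\mathcal D)/N\to\inf_Q\{\Phi(Q)+\alpha H(Q)\}.$$

Constants $C$ do not depend on $n$. For a matrix, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm. We condition throughout on the determinants of the $U_\ell,V_\ell$. This does not change the law of the images of fewer than $n$ vectors. *Replicas* are independent samples from the posterior. By Bayes' rule, a replica has the same joint law with the data as the teacher (the Nishimori identity).

We use the following standard facts.

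- **(T1)** [18] Suppose vectors $X_j$ are observed as $\sqrt{h_j}X_j$ plus independent standard Gaussian noises, along with other data. The mutual information is jointly concave in $h$. Its first two derivatives in $h_j$ are $\frac12\mathbb E\,\mathrm{Tr}\,\mathsf C_j$ and $-\frac12\mathbb E|\mathsf C_j|^2$, where $\mathsf C_j$ is the posterior covariance of $X_j$.
- **(T2)** (Talagrand, Marton; see [20]) A law $\pi$ on $\mathbb R^r$ can be coupled with the standard Gaussian law $\gamma$ at mean squared distance at most $2\,\mathrm{KL}(\pi\|\gamma)$. Two conditionings of a product measure with $r$ factors, on events of probability at least $\delta$, can be coupled at mean Hamming distance at most $\sqrt{2r\ln(1/\delta)}$.
- **(T3)** [21] On a product of connected components of $\mathrm O(n)$, Lipschitz functions satisfy $\mathrm{Var}\,F\le\frac Cn\mathbb E|\nabla F|^2$.
- **(T4)** [22] Bounded non-decreasing functions of independent real variables are non-negatively correlated.
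- **(T5)** [23] Random probability measures $\pi_n$ on $\mathbb R$ converge in law to $\pi$ if, for every $r$, the joint law of $r$ independent samples from $\pi_n$ converges to the corresponding law for $\pi$.

If $F$ is concave on $[0,\infty)^r$ with slopes in $[0,\frac12]$ in each variable, then

$$F(h)=\inf_{Q\in[0,1)^r}\big\{F^*(Q)+\tfrac12h\cdot(1-Q)\big\}. \tag{7}$$

Indeed, equality holds when $(1-Q)/2$ is a supergradient at $h$. Coordinates equal to $1$ can be lowered slightly, because $F^*$ is non-decreasing.

**Lemma 1 (Contact points).** *Let $f(t,h)$ be locally Lipschitz on $(0,T)\times(0,\infty)^r$ and concave in $h$. Suppose $\partial_tf=\mathsf H(t,h,\nabla f)$ almost everywhere, with $\mathsf H$ continuous. Let $w$ be $\mathcal C^1$, and suppose $M(t)=\min_h(f+w)(t,h)$ is attained at $h_t$. Then $f(t,\cdot)$ is differentiable at $h_t$, with gradient $-\nabla w$. Wherever $M$ is differentiable,*

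$$M'(t)=\mathsf H(t,h_t,-\nabla w)+\partial_tw(t,h_t).$$

*Proof.* A concave function touched from below by a $\mathcal C^1$ function is differentiable at the contact point. By concavity and continuity, all supergradients of $f(t',\cdot)$ at $h'$ tend to $\nabla f(t,h_t)$ as $(t',h')\to(t,h_t)$. By the equation, $\partial_tf$ also has a limit outside a null set. So $f$ is jointly differentiable at $(t,h_t)$ and satisfies the equation there. Finally, $M\le(f+w)(\cdot,h_t)$ with equality at $t$. ∎

### S1.2 Scalar inference channels

Write $\mathcal I_P$ for the function (3) of a channel $P$.

**Lemma 2.** *Let $P$ be regular. Let $\pi_n$ be the conditional law of a real variable $\lambda_n$ given some data. Suppose $\mathbb E\lambda_n^2\to1$ and $\pi_n\to\mathcal N(\sqrt\xi G,1-\xi)$ in law. Then, for $y\sim P(\cdot|\lambda_n)$, we have $I(\lambda_n;y\mid\text{data})\to\mathcal I_P(\xi)$. In particular, $\mathcal I_P$ is continuous.*

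*Proof.* Let $\mathsf I(\pi)$ be the mutual information of $P$ with input law $\pi$. For a quantizer $[\lambda]$ with finitely many values,

$$0\le\mathsf I(\pi)-I([\lambda];y)=I(\lambda;y\mid[\lambda])\le C\int(\lambda-[\lambda])^2d\pi.$$

The last bound compares $P(\cdot|\lambda)$ with $P(\cdot|[\lambda])$. Taking $[\lambda]=0$ gives $\mathsf I(\pi)\le C\int\lambda^2d\pi$.

Suppose deterministic laws converge to $\pi$ in the Wasserstein distance $W_2$. Choose a fine quantizer whose jumps avoid the atoms of $\pi$. By Pinsker's inequality, the law of $([\lambda],y)$ converges in total variation. Since $[\lambda]$ takes finitely many values, $I([\lambda];y)$ converges. Hence $\mathsf I$ is $W_2$-continuous.

Now realize the convergence of $\pi_n$ almost surely. The variables $\int\lambda^2d\pi_n$ have lower limit at least the second moment of the limit law, and their means tend to its mean. They therefore converge in $L^1$. This gives $W_2$-convergence in probability and uniform integrability of $\mathsf I(\pi_n)$. ∎

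Call a channel *simple* if it has finitely many outputs, whose probabilities are Lipschitz in $\lambda$ and bounded below by a positive constant. Simple channels are regular. **Until Section S1.7, $P_{\rm out}$ is simple.**

Let $B$ be a Brownian motion and $u_y(\xi,B_\xi)=\mathbb E[P_{\rm out}(y|B_1)\mid B_\xi]$. Itô's formula gives

$$\mathcal I'(\xi)=-\tfrac12\sum_y\mathbb E\big[(\partial u_y)^2/u_y\big],$$

where $\partial$ is the space derivative. The pair $(\partial u_y,u_y)$ is a martingale, and $(v,u)\mapsto v^2/u$ is convex. So $\mathcal I$ is non-increasing and concave, as is known from [2].

### S1.3 Gaussian equivalence and overlap concentration

A sequence of random pairs $(\theta,\theta')$ is *admissible* if:

- each of $\theta,\theta'$ is independent of $\omega$ and has density at most $C$ with respect to the prior;
- $I(\theta,\theta';\omega)=o(n^2)$.

In the argument of $\xi$, overlaps are truncated to $[-1,1]$.

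**Proposition 1 (Gaussian equivalence).** *Suppose all pairs among $\theta^1,\dots,\theta^r$ are admissible. Let $x\sim\mathcal N(0,I_n)$ be independent of $(\theta^1,\dots,\theta^r,\omega)$. Put $\lambda^b=\lambda_{\theta^b}(x)$ and $\Xi_{bc}=\xi(Q(\theta^b,\theta^c))$. Then, in $L^1$ and for every $u\in\mathbb R^r$,*

$$\Xi_{bb}\to1,\qquad \mathbb E_x[\lambda^b\lambda^c]-\Xi_{bc}\to0,\qquad\mathbb E_xe^{\mathrm iu\cdot\lambda}-e^{-u^\intercal\Xi u/2}\to0.$$

The proof is in Appendix A.

Let $\Theta(\theta,\omega)$ be the concatenation of all the vectors $s_\ell$, $\sqrt k\,g_\ell$, $\sqrt k\,U_\ell^\intercal g_\ell$ and $\sqrt k\,V_\ell g_{\ell-1}$. Its dimension and its squared norm are at most $CN$. In an *enriched model*, the student receives $\omega$, at most $CN$ examples, and

$$\mathsf D\,\Theta(\theta^*,\omega)+\zeta.$$

Here $\zeta$ is standard Gaussian and $\mathsf D$ is a deterministic diagonal matrix with bounded entries.

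Two replicas of an enriched model form an admissible pair. Each is a prior sample independent of $\omega$, and

$$I(\theta,\theta';\omega)=I(\theta';\omega\mid\theta)\le I(\theta';\theta,\omega)=I(\theta';\theta\mid\omega)\le I(\theta^*;\text{data})\le CN.$$

**Proposition 2 (Overlap concentration).** *In an enriched model, let $X$ be a subvector of $\Theta$ on which $\mathsf D=\sqrt h$. Suppose $|X|^2/N\to\varrho$ in probability. Suppose that the mutual information divided by $N$ converges, as a function of $h$, to $f$. If $f$ is differentiable at $h>0$, then two replicas satisfy $X^1\cdot X^2/N\to\varrho-2f'(h)$ in probability.*

The proof is in Appendix B.

### S1.4 The interpolating problem and its value at $t=0$

For $t\ge0$ and $\mathbf h\in[0,\infty)^d$, give the student $\lfloor tN\rfloor$ examples. Give it also Gaussian observations of the $d$ vectors

$$s_1,\dots,s_L,\quad\sqrt k\,g_0,\dots,\sqrt k\,g_L,$$

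with signal-to-noise ratios $\mathbf h$. Let $f_n(t,\mathbf h)$ be the mutual information with $\theta^*$, divided by $N$.

**Proposition 3.** *We have*

$$\lim_n f_n(0,\mathbf h)=\inf_{Q\in[0,1)^d}\big\{\Phi(Q)+\tfrac12\mathbf h\cdot(1-Q)\big\}.$$

*Proof.* In the model of Theorem 3, the observations of the $g_\ell$ carry $O(n\ln k)=o(N)$ nats. Those of the $s_\ell$ carry $N\sum_\ell j_\ell(h_\ell)$ under the product prior, and at most $CN$ under any conditioning of it. Conditioning on an event of probability $1-o(1)$ therefore changes this value by $o(N)$. We conclude by (7).

Let now $k=1$. We add the observations layer by layer, starting from $g_L=a$, for which the limit is $j_{L+1}$. Suppose the formula holds when only $s_{\ell+1},\dots,s_L$ and $g_\ell,\dots,g_L$ are observed, with the corresponding terms of (5). Let $F(\sigma)$ be this limit when the signal-to-noise ratio of $g_\ell$ is raised by $\sigma$. We add observations of $s_\ell$ and $g_{\ell-1}$, with ratios $h$ and $\kappa$.

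*Step 1: scalar functions.* Let $B(\tau)=J_\ell(h,\kappa,\tau)$, so that $\mathsf m(\tau)=2B'(\tau)$ is the MMSE of $Z$. By (T1) and Jensen's inequality, $-\mathsf m'\ge\mathsf m^2$. Discarding the first two observations, or revealing $s$, gives

$$(1+\tau+\kappa)^{-1}\le\mathsf m(\tau)\le(1+\tau)^{-1}.$$

So $1/\mathsf m(\tau)-1-\tau$ is non-decreasing, with values in $[0,\kappa]$. For $v\in(0,1]$ put

$$\Psi(v)=\max_{\tau\ge0}\{B(\tau)-\tau v/2\}-R(1-v).$$

The maximizer $\tau(v)$ is unique. It solves $\mathsf m(\tau)=v$ if $v<\mathsf m(0)$, and is $0$ otherwise. Hence

$$\sigma(v):=2\Psi'(v)=1/v-1-\tau(v)$$

is non-increasing, with values in $[0,\kappa]$. Thus $\Psi$ extends to a concave, non-decreasing, Lipschitz function on $[0,1]$. With $\Psi^\sharp(\sigma)=\max_v\{\Psi(v)-\sigma v/2\}$, it follows that

$$\Psi(v)=\inf_{\sigma\ge0}\{\Psi^\sharp(\sigma)+\sigma v/2\}. \tag{8}$$

For $V\in[0,1]$, write $Z=\sqrt{1-V}\,G+\sqrt V\,G'$ and set

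$$\bar B(V)=I(s,Z;\sqrt h\,s+\zeta_1,\sqrt\kappa\,sZ+\zeta_2\mid G).$$

The channel from $Z$ to this pair of outputs is regular. The function $\bar B$ is its information given $G$, plus $\mathbb Ej_\ell(h+\kappa Z^2)$. So $\bar B$ is continuous by Lemma 2.

For $0\le v\le1/(1+\sigma)$ and $V=v/(1-\sigma v)$, define

$$D(\sigma,v)=\bar B(V)-\tfrac12\ln(1+\sigma V).$$

For $v>0$, put $\tau=1/v-1-\sigma$. The chain rule gives $D=B(\tau)+\frac12\ln v$. Therefore

$$\Psi(v)-\sigma v/2-D(\sigma,v)=[B(\tau(v))-\tau(v)v/2]-[B(\tau)-\tau v/2].$$

Since $\tau-\tau(v)=\sigma(v)-\sigma$, we obtain

$$0\le\Psi(v)-\sigma v/2-D(\sigma,v)\le\tfrac12|\sigma-\sigma(v)|. \tag{9}$$

Taking $\sigma=\sigma(v)$ and $v\to0$ shows that $\Psi(0)=\bar B(0)$, which is $D(\sigma,0)$ for every $\sigma$.

*Step 2: replacing one unit.* Let $u=U_\ell^\intercal g_\ell$. Observing $g_{\ell-1}$ is equivalent to observing $V_\ell g_{\ell-1}$, whose entries are $s_{\ell,i}u_i$. For $t\in[0,1]$ and $j=\lfloor tn\rfloor$, observe in standard Gaussian noise

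- the pair $(\sqrt h\,s_{\ell,i},\sqrt\kappa\,s_{\ell,i}u_i)$ for $i\le j$,
- the number $\sqrt\sigma\,u_i$ for $i>j$,

in addition to the earlier observations. Let $A_n(t,\sigma)$ be the mutual information divided by $n$. Changing $j$ by one changes $nA_n$ by at most $C(1+\sigma)$. Along a subsequence, $A_n$ therefore converges to a locally Lipschitz function $A$. It is concave in $\sigma$, with slopes in $[0,(1-t)/2]$. We have $A(0,\cdot)=F$, and the constant $A(1,\cdot)$ is the limit we seek.

Fix $t\in(0,1)$ and $\sigma>0$ at which $A(t,\cdot)$ is differentiable, and write $\partial_\sigma A=(1-t)v/2$. Let $\Pi$ project onto the span of the last $n-j$ columns of $U_\ell$. Apply Proposition 2 to $(u_i)_{i>j}$. For replicas $b,c$, the quantity $g_\ell^b\cdot\Pi g_\ell^c/(n-j)$ tends to $1$ if $b=c$, and to $1-v$ otherwise.

The observations with $i>j$ are equivalent to $\sqrt\sigma\,\Pi g_\ell$ plus isotropic noise in the range of $\Pi$. In this form, the posterior depends on $U_\ell$ only through its first $j$ columns. Column $j+1$ is then uniform on the unit sphere of that range, conditionally on the replicas. By (T5), the posterior law of $u_{j+1}$ converges in law to a Gaussian law of variance $v$.

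Let $\pi_n$ be the conditional law of $u_{j+1}$ when its own observation $y$ is withheld. The pairs $(\pi_n,y)$ are tight. The posterior is obtained by reweighting $\pi_n$ with $e^{-(y-\sqrt\sigma z)^2/2}$, and this map is continuous. Undoing the reweighting shows that any limit $\pi$ is almost surely Gaussian, with variance $V=v/(1-\sigma v)$ and $\sigma v<1$. The average of $\pi$ is $\mathcal N(0,1)$. So $V\le1$, and the mean of $\pi$ has law $\mathcal N(0,1-V)$.

By Lemma 2, the Gaussian observation of unit $j+1$ contributes $\frac12\ln(1+\sigma V)+o(1)$. Since $s_{\ell,j+1}$ is independent of $u_{j+1}$ and the other data, the pair that replaces it contributes $\bar B(V)+o(1)$. Summing over units, Fubini's theorem and dominated convergence give

$$\partial_tA=D\big(\sigma,\,2\partial_\sigma A/(1-t)\big)\quad\text{almost everywhere}. \tag{10}$$

*Step 3: solving (10).* By (9), $\partial_tA\le\Psi^\sharp(\sigma)$. Hence $A(1,\cdot)\le\inf_\sigma(F+\Psi^\sharp)$.

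For the converse, let $\eta>0$ and $\Psi_\eta(v)=\Psi(v)+\eta\ln(1+v)$, which is strictly concave. Then $\Psi_\eta^\sharp$ is $\mathcal C^1$, with derivative $-v_\eta(\sigma)/2$, where $v_\eta(\sigma)$ is the maximizer. We have $v_\eta=1$ for $\sigma\le\eta$, and $v_\eta=0$ for $\sigma\ge\kappa+2\eta$. Therefore

$$M(t)=\min_{\sigma}\{A(t,\sigma)+(1-t)\Psi_\eta^\sharp(\sigma)\}$$

is attained in $[\eta,\kappa+2\eta]$, and $M$ is Lipschitz.

By Lemma 1, $M'=D(\sigma,v)-\Psi_\eta^\sharp(\sigma)$ almost everywhere, where $\sigma$ is a minimizer and $v=v_\eta(\sigma)\le1/(1+\sigma)<1$. If $v=0$, this derivative vanishes. If $v>0$, then $\sigma=2\Psi_\eta'(v)$ is within $2\eta$ of $\sigma(v)$, and (9) gives $M'\ge-2\eta$. Thus

$$A(1,\cdot)=M(1)\ge M(0)-2\eta\ge\inf_\sigma(F+\Psi^\sharp)-2\eta.$$

So every subsequence has the limit $\inf_\sigma(F+\Psi^\sharp)$.

In the formula for $F$, the parameter $\sigma$ enters only through $\sigma(1-p_\ell)/2$. By (8), the infimum over $\sigma$ adds $\Psi(1-p_\ell)$ to the potential. As a function of $(h,\kappa)$, the quantity $\Psi(1-p_\ell)+R(p_\ell)$ is a partial maximum of a jointly concave function. It is therefore concave, and its slopes lie in $[0,\frac12]$. Its transform is $J_\ell^*(\cdot,\cdot,p_\ell)$. Applying (7) produces the $\ell$-th term of (5) and completes the induction. ∎

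### S1.5 Variation along the interpolation path

One example changes $Nf_n$ by at most a constant. Along a subsequence, $f_n$ therefore converges locally uniformly on $[0,\alpha]\times[0,\infty)^d$ to a Lipschitz function $f$. It is concave in $\mathbf h$, and the capacity of the Gaussian channel gives

$$0\le f\le C+\tfrac12\sum_j\ln(1+h_j).$$

Where it exists, put $Q(t,\mathbf h)=1-2\nabla f(t,\mathbf h)\in[0,1]^d$.

At such a point, with $\mathbf h$ positive, the overlaps of two replicas tend to $Q$ by Proposition 2. By Proposition 1 and (T5), the posterior law of $\lambda_{\theta^*}(x_{\rm new})$ tends in law to $\mathcal N(\sqrt\xi G,1-\xi)$, with $\xi=\xi(Q)$. By Lemma 2, one more example adds $H(Q)+o(1)$ nats. As in (10), we get

$$\partial_tf=H(1-2\nabla f)\quad\text{almost everywhere}. \tag{11}$$

Let $\mathbf u$ be uniform on $[0,1]^d$, and let $\mathbf h'=\mathbf h+\varepsilon\mathbf u$ with $\varepsilon>0$. We claim that

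$$\mathbb E\,H(Q(t,\mathbf h'))\le H(\mathbb E\,Q(t,\mathbf h')). \tag{12}$$

Each MMSE is non-increasing in every signal-to-noise ratio. So each $Q_j(t,\cdot)$ agrees almost everywhere with a non-negative function that is non-decreasing in all coordinates. By (T4), the mean of any monomial in $Q$ is at least its value at $\mathbb EQ$. Since $\xi$ has non-negative coefficients, $\mathbb E\,\xi(Q)\ge\xi(\mathbb EQ)$. As $\mathcal I$ is concave and non-increasing, (12) follows.

Set $f_\varepsilon(t,\mathbf h)=\mathbb Ef(t,\mathbf h')$, so that $0\le f_\varepsilon-f\le d\varepsilon/2$. We have

$$\partial_tf_\varepsilon=\mathbb EH(Q(t,\mathbf h')),\qquad 1-2\nabla f_\varepsilon=\mathbb EQ(t,\mathbf h').$$

Both are continuous, because gradients of concave functions converge at points where the limit is differentiable.

### S1.6 Matching upper and lower bounds

**Upper bound.** Fix $Q^0\in[0,1)^d$ and let

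$$M(t)=\max_{\mathbf h\ge0}\{f_\varepsilon(t,\mathbf h)-\tfrac12\mathbf h\cdot(1-Q^0)\}.$$

The maximum is attained because $f$ grows logarithmically, and $M$ is Lipschitz. At a maximizer, including one on the boundary, $\mathbb EQ(t,\mathbf h')\ge Q^0$ coordinatewise. By (12), for almost every $t$,

$$M'(t)=\partial_tf_\varepsilon\le H(\mathbb EQ)\le H(Q^0).$$

Proposition 3 gives $M(0)\le\Phi(Q^0)+d\varepsilon/2$. Hence

$$f(\alpha,0)\le M(\alpha)\le\Phi(Q^0)+\alpha H(Q^0)+d\varepsilon/2.$$

It follows that $f(\alpha,0)\le i(\alpha)$.

**Lower bound.** Suppose $f(0,\cdot)$ is differentiable at a positive point $\mathbf h'$. Every limit point of a minimizing sequence in Proposition 3 defines a supergradient there. So the sequence converges to $Q(0,\mathbf h')$, and

$$f(0,\mathbf h')-\mathbf h'\cdot\nabla f(0,\mathbf h')+\alpha H(Q(0,\mathbf h'))\ge i(\alpha).$$

Take $\mathbf h'=\mathbf h+\varepsilon\mathbf u$ and use $\mathbf h'\cdot\nabla f\ge\mathbf h\cdot\nabla f$. Averaging and applying (12), we find that $\psi=f_\varepsilon(0,\cdot)$ satisfies

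$$\psi(\mathbf h)-\mathbf h\cdot\nabla\psi(\mathbf h)+\alpha H(1-2\nabla\psi(\mathbf h))\ge i(\alpha)\quad\text{for all }\mathbf h. \tag{13}$$

For $t<\alpha$ and $\eta>0$, put $\beta=1-t/\alpha$, $\tilde{\mathbf h}=\mathbf h/\beta$, and

$$w(t,\mathbf h)=-\beta\,\psi(\tilde{\mathbf h})+\eta\sum_j(h_j-\ln h_j).$$

The minimum $M(t)$ of $f+w$ is attained in a compact subset of $(0,\infty)^d$, locally uniformly in $t\in[0,\alpha)$. So $M$ is locally Lipschitz. At a minimizer, $\nabla f\ge\nabla\psi(\tilde{\mathbf h})-\eta$ coordinatewise. Since $H$ is non-increasing and uniformly continuous, Lemma 1 and (13) give

$$M'(t)\ge H(1-2\nabla\psi(\tilde{\mathbf h}))+\frac{\psi(\tilde{\mathbf h})-\tilde{\mathbf h}\cdot\nabla\psi(\tilde{\mathbf h})}\alpha-o_\eta(1)\ge\frac{i(\alpha)}\alpha-o_\eta(1).$$

Now $M(0)\ge-d\varepsilon/2$. Evaluating $f+w$ at $\mathbf h=\eta\mathbf 1$ gives $M(t)\le f(t,0)+o_\eta(1)$. Let $t\to\alpha$, then $\eta,\varepsilon\to0$. We obtain $f(\alpha,0)\ge i(\alpha)$.

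This proves Theorems 1 and 3 for simple channels.

### S1.7 General output channels

By Proposition 1, $\lambda_{\theta^*}(x)$ tends to $\mathcal N(0,1)$ in law, and its second moment tends to $1$.

Suppose $P_{\rm out}$ has a finite alphabet $\mathcal Y$ and is almost everywhere continuous. For any small $\delta>0$, there is a simple channel whose labels can be coupled with the original ones so as to differ with probability less than $\delta$. This holds for a standard normal input, and hence for all large $n$. By Fano's inequality, the conditional entropy of either label given the other is at most $h_2(\delta)+\delta\ln|\mathcal Y|$, where $h_2$ is the binary entropy. So $I(\theta^*;\mathcal D)/m$ and $\mathcal I(\xi)$ change by at most this amount, uniformly in $\xi$. Let $\delta\to0$.

Suppose $P_{\rm out}$ is regular. Choose a finite quantization $\hat y$ of $y$ with $I(\lambda;y\mid\hat y)<\delta$ for $\lambda\sim\mathcal N(0,1)$. The quantized channel is regular, hence Lipschitz, and is covered by the previous paragraph. Quantization lowers $\mathcal I(\xi)$ by at most $\delta$. Since the labels are independent given the $\lambda_{\theta^*}(x_\mu)$, it lowers $I(\theta^*;\mathcal D)$ by at most

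$$m\,I(\lambda_{\theta^*}(x);y\mid\hat y).$$

By Lemma 2 with $\xi=0$, applied to both channels, this is less than $m\delta$ for large $n$. Letting $\delta\to0$ completes the proof of Theorems 1 and 3. ∎

These uniform approximations also show that $\mathcal I$ is continuous, concave and non-increasing for every channel in (H3).

## S2. Proof of the formula for the generalization error

The argument applies to both models.

First, $\mathcal I(0)-\mathcal I(\xi)=I(G;y)$. Suppose this vanishes for some $\xi\in(0,1)$. Then a Gaussian convolution of each function $P_{\rm out}(E|\cdot)$ is constant. Each such function is then constant almost everywhere, so $\mathcal I(0)=0$. When $\mathcal I(0)>0$, concavity thus makes $\mathcal I$ strictly decreasing.

Along a minimizing sequence for $i(\alpha)$, every limit point of $\mathcal I(\xi(Q))$ is a supergradient of $i$ at $\alpha$. Hence $\xi(Q)\to\xi_*$.

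Assume $|\chi|\le1$ and fix $|\eta|<1/4$. Let $P'$ be the channel that draws $y$ from $P_{\rm out}$ and outputs only a bit $y'$ of mean $\frac14+\eta\chi(y)$. A random mixture of $P_{\rm out}$ and $P'$, with the choice revealed, satisfies (H3). The numbers of examples of each type concentrate, and each example carries bounded information. So with $\alpha_1N$ examples from $P_{\rm out}$ and $\alpha_2N$ from $P'$, the normalized mutual information tends to

$$i(\alpha_1,\alpha_2)=\inf_Q\{\Phi(Q)+\alpha_1\mathcal I(\xi(Q))+\alpha_2\mathcal I_{P'}(\xi(Q))\}.$$

Let $\mathsf J_n=I(\theta^*;y'_{\rm new}\mid\mathcal D,x_{\rm new})$. This quantity decreases when examples are added. It increases when examples are removed or degraded to bits. Averaging over the addition of $\varepsilon N$ bits gives

$$\frac{i(\alpha,\varepsilon)-i(\alpha,0)}\varepsilon\le\liminf\mathsf J_n\le\limsup\mathsf J_n\le\frac{i(\alpha-\varepsilon,\varepsilon)-i(\alpha-\varepsilon,0)}\varepsilon.$$

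The left side is at least $\mathcal I_{P'}(\xi(Q))-\varepsilon$, for any $\varepsilon^2$-minimizer $Q$ at $(\alpha,\varepsilon)$. The right side is at most $\mathcal I_{P'}(\xi(Q'))+\varepsilon$, for any $\varepsilon^2$-minimizer $Q'$ at $(\alpha-\varepsilon,0)$. Both points are $O(\varepsilon)$-minimizers for $i(\alpha)$. Hence $\mathsf J_n\to\mathcal I_{P'}(\xi_*)$.

The entropy of $y'_{\rm new}$ given $\lambda_{\theta^*}(x_{\rm new})$ also converges to its value in the scalar channel. Write $X_n$ and $X$ for the two conditional expectations in Theorem 2. We have shown that

$$\mathbb E\,h_2(\tfrac14+\eta X_n)\to\mathbb E\,h_2(\tfrac14+\eta X).$$

These functions of $\eta$ are analytic and uniformly bounded on the complex disc $|\eta|<1/8$. By Vitali's theorem their Taylor coefficients converge. No derivative of $h_2$ vanishes at $1/4$: the first is $\ln3$, and for $r\ge2$ the $r$-th is

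$$-(r-2)!\,\big[(-1)^r4^{r-1}+(4/3)^{r-1}\big].$$

So all moments of the bounded variables $X_n$ converge, which proves convergence in law.

For regression, $y_{\rm new}^2$ is uniformly integrable, and truncation gives $\mathbb E\big[\mathbb E[y_{\rm new}|\mathcal D,x_{\rm new}]^2\big]\to\xi_*$. For classification, the limiting error is the probability that two Gaussians of correlation $\sqrt{\xi_*}$ have opposite signs. ∎

## Appendix A. Gaussian equivalence

Let $\theta$ belong to an admissible pair. Given $\theta$, the vectors $U_\ell^\intercal g_\ell$ and $g_{\ell-1}$ are spherically symmetric. Also $\|S_\ell\|\le C$, and $|S_\ell|^2/n\to1$ in probability. By induction,

$$|g_\ell|\le C\sqrt n,\qquad \frac{|g_\ell|^2}n\to1,\qquad\mathbb E\sum_ig_{\ell,i}^4\le Cn,\qquad\bar g_\ell\,\mathbb E[G\varphi_\ell'(G)]\to0. \tag{14}$$

Here $\bar g_\ell$ is the average entry of $g_\ell$, and limits are in probability. The last statement concerns $\ell\ge1$. It holds by spherical symmetry for $\ell<L$, and by (H2) for $\ell=L$. The convergence of the norms shows that truncation changes the overlaps by $o_P(1)$.

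### A.1 One pass through the network

For $r\in[0,1]$, define $\xi_r$ as in (2), but with $\rho_1=rq_1$ and with first term $rb_0^2p_0$. Thus $\xi_0=0$ and $\xi_1=\xi$. In this subsection, $\rho_\ell$ refers to this recursion.

**Lemma 3.** *Let $(\theta,\theta')$ be admissible and $r\in[0,1)$. Let $x,x'$ be jointly Gaussian standard vectors with $\mathbb E[x'x^\intercal]=rI_n$, independent of $(\theta,\theta',\omega)$. Let primes refer to the network $\theta'$ with input $x'$. Then, in probability,*

$$t_\ell\cdot t_\ell'/n-K_\ell(\rho_\ell)\to0,\qquad\nabla\lambda_\theta(x)\cdot\nabla\lambda_{\theta'}(x')-\partial_r\xi_r(Q)\to0.$$

*Proof.* Back-propagation gives $\sqrt n\,\nabla\lambda_\theta=b_0g_0+\eta_0$, where $\eta_L=0$ and

$$\eta_{\ell-1}=W_\ell^\intercal w_\ell,\qquad w_\ell=b_\ell(\varphi_\ell'(z_\ell)-c_\ell)\odot g_\ell+\varphi_\ell'(z_\ell)\odot\eta_\ell. \tag{15}$$

Here $\odot$ is the entrywise product, and $\varphi_\ell'$ is set to $0$ at kinks. The formula holds for almost every $x$, because the gradient of a Lipschitz function vanishes almost everywhere on each level set. We write $A\approx\hat A$ for $|A-\hat A|=o_P(\sqrt n)$.

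*Step 1: queries.* We reveal $\omega$ by queries. A query asks for $OA$, where $O$ is one of the $U_\ell,V_\ell$ or their transposes, and $A$ is a known $n\times2$ matrix.

Let $\Pi$ project onto the subspace on which $O$ is already known, and let $\Pi'$ project onto its image. Choose $E$, with two orthonormal columns in $\ker\Pi$, such that

$$(I-\Pi)A=E\,(A^\intercal(I-\Pi)A)^{1/2}.$$

The *answer* to the query is

$$\Gamma=OE\,\mathsf W^{1/2}+\Pi'\Gamma_0.$$

Here $\mathsf W$ is a fresh $2\times2$ Wishart matrix with $n-\mathrm{rank}\,\Pi$ degrees of freedom, and $\Gamma_0$ is a fresh standard Gaussian $n\times2$ matrix. The answer determines $OE$, as the polar factor of $(I-\Pi')\Gamma$. It therefore determines $OA$.

If $\mathrm{rank}\,\Pi=o(n)$, then $\Gamma\approx\sqrt n\,OE$. Consequently, for bounded positive semidefinite $\Sigma$,

$$\Pi A\approx0\ \text{ and }\ A^\intercal A/n-\Sigma\to0\quad\Longrightarrow\quad OA\approx\Gamma\Sigma^{1/2}. \tag{16}$$

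Consider the reference law under which $\omega$ is independent of $(\theta,\theta')$. Under it, given the past, $OE$ is a uniform orthonormal pair in $\ker\Pi'$. So the answers are independent standard Gaussian matrices.

*Step 2: a typical pass.* We first compute all the pairs $(g_\ell,g_\ell')$ by queries. We then run $\nu$ *passes*, with independent copies of $(x,x')$. Each pass computes the forward vectors and then (15), for both networks, in $4L$ queries.

Put $I=I(\theta,\theta';\omega)$ and $\nu=\lceil\sqrt{I+1}\,\rceil=o(n)$. All projectors then have rank $o(n)$. By data processing, the whole record has relative entropy at most $I$ with respect to the reference law. By the chain rule, there is a deterministic index of a pass whose answers have mean conditional relative entropy at most $I/\nu=o(n)$.

All input pairs have the same joint law with $(\theta,\theta',\omega)$, so it suffices to prove the lemma for this pass. Let $\mathcal P$ be the $\sigma$-field generated by $\theta,\theta'$ and the record before it. By (T2), its answers satisfy $\Gamma\approx\hat\Gamma$, where the matrices $\hat\Gamma$ are independent, standard Gaussian, and independent of $(\mathcal P,x,x')$.

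Let $\Pi_0$ be a $\mathcal P$-measurable projector of rank $o(n)$. Let $\hat v$ be centered given $\mathcal P$, with conditional covariance $\mathsf C$ satisfying $|\mathsf C|^2=O_P(n)$. Then

$$\mathbb E\big[|\Pi_0\hat v|^2\mid\mathcal P\big]\le|\Pi_0|\,|\mathsf C|=o_P(n). \tag{17}$$

This applies to every hatted vector below. It shows that the queries made before the pass have negligible effect.

*Step 3: forward.* Let $\Sigma(\gamma)$ be the $2\times2$ correlation matrix with off-diagonal entry $\gamma$. Suppose $(t_{\ell-1},t_{\ell-1}')\approx(\hat t,\hat t')$, whose rows are, given $\mathcal P$, i.i.d. and centered, with covariance $\Sigma(\gamma)$ and bounded fourth moments. This holds for $\ell=1$, with $\gamma=r$.

The pass has not yet queried $V_\ell$ or $U_\ell$. By (16) and (17),

$$(V_\ell t_{\ell-1},V_\ell t_{\ell-1}')\approx(\hat v_\ell,\hat v_\ell'):=\hat\Gamma\,\Sigma(\gamma)^{1/2}.$$

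The normalized Gram matrix of $(S_\ell\hat v_\ell,S_\ell'\hat v_\ell')$ is $\Sigma(q_\ell\gamma)+o_P(1)$. Indeed, $\mathrm{Tr}(S_\ell^\intercal S_\ell')/n=q_\ell+o_P(1)$, and the conditional variances are $O(1/n)$. Applying (16) and (17) again, with the next Gaussian matrix,

$$(z_\ell,z_\ell')\approx(\hat z_\ell,\hat z_\ell'):=\hat\Gamma\,\Sigma(\rho_\ell)^{1/2},\qquad\rho_\ell=q_\ell\gamma.$$

Since $\varphi_\ell$ is Lipschitz and centered, the hypothesis holds at the next layer with $\gamma=K_\ell(\rho_\ell)$. This proves the first assertion. All these correlations are at most $r<1$ in absolute value, since $|K_\ell(\rho)|\le|\rho|$.

*Step 4: backward.* Suppose $(\eta_\ell,\eta_\ell')\approx(\hat\eta,\hat\eta')=\hat\Gamma\Lambda_\ell^{1/2}$. Here $\hat\Gamma$ belongs to the query of $V_{\ell+1}^\intercal$, and $\Lambda_\ell$ is bounded and $\mathcal P$-measurable, with off-diagonal entry $e_\ell$. This holds for $\ell=L$, with $\Lambda_L=0$.

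Define $\hat w,\hat w'$ by (15), using $\hat z$ and $\hat\eta$. Since $\varphi_\ell'$ is bounded and almost everywhere continuous,

$$\frac1n\sum_i|\varphi_\ell'(z_{\ell,i})-\varphi_\ell'(\hat z_{\ell,i})|^4\to0.$$

By the Cauchy–Schwarz inequality and (14), $(w_\ell,w_\ell')\approx(\hat w,\hat w')$.

Given $\mathcal P$, the rows of $(\hat w,\hat w')$ are independent and centered, and $|\hat w_i|\le C(|g_{\ell,i}|+|\hat\eta_i|)$. By (14), the bound (17) applies, and the normalized inner products below concentrate around their conditional means. We have $\mathbb E[\varphi_\ell'(\hat z_{\ell,i})\varphi_\ell'(\hat z_{\ell,i}')\mid\mathcal P]=K_\ell'(\rho_\ell)$. Hence

$$\hat w\cdot\hat w'/n=d_\ell+o_P(1),\qquad d_\ell:=K_\ell'(\rho_\ell)\,e_\ell+b_\ell^2p_\ell\tilde K_\ell'(\rho_\ell).$$

The conditional means of $\hat w\cdot\hat z_\ell/n$ and $\hat w\cdot\hat z_\ell'/n$ are bounded multiples of $\bar g_\ell\,\mathbb E[G\varphi_\ell'(G)]$. They tend to zero by (14), and the same holds for $\hat w'$.

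With probability tending to one, the forward query of $U_\ell$ had rank two after projection. Then $U_\ell^\intercal$ is known exactly on the span of a $\mathcal P$-measurable subspace and of $z_\ell,z_\ell'$. By (17), these two vectors are asymptotically orthogonal to that subspace. Their normalized Gram matrix is well conditioned, because $|\rho_\ell|\le r<1$. It follows that $\Pi(w_\ell,w_\ell')\approx0$.

By (16), $U_\ell^\intercal(w_\ell,w_\ell')$ is close to a fresh Gaussian pair with cross-covariance $d_\ell+o_P(1)$. Multiplying the two columns by $S_\ell^\intercal$ and $S_\ell'^\intercal$ gives a pair with normalized inner product $q_\ell d_\ell+o_P(1)$. By independence, this pair is asymptotically orthogonal to $\hat v_\ell,\hat v_\ell'$. The same argument therefore applies to the query of $V_\ell^\intercal$. It gives the hypothesis at $\ell-1$, with

$$e_{\ell-1}=q_\ell d_\ell+o_P(1).$$

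Since $\partial_r\rho_\ell=q_\ell\prod_{j<\ell}q_jK_j'(\rho_j)$, this recursion yields

$$e_0=\sum_{\ell=1}^Lb_\ell^2p_\ell\tilde K_\ell'(\rho_\ell)\,\partial_r\rho_\ell+o_P(1).$$

The vectors $g_0,g_0'$ are $\mathcal P$-measurable, so they are asymptotically orthogonal to $\eta_0,\eta_0'$. The product of the gradients is thus $b_0^2p_0+e_0+o_P(1)$, which is $\partial_r\xi_r+o_P(1)$. ∎

### A.2 Proof of Proposition 1

The gradients are bounded, and $|t_\ell|\le C(\sqrt n+|x|)$. So both limits in Lemma 3 hold in $L^2$. By (14), $\Xi_{bb}\to1$.

We check that $\mathbb E_x\lambda_\theta\to0$ in $L^2$. If the activations are odd, this mean is zero. Otherwise $a$ is centered, and under the prior

$$\mathbb E(\mathbb E_x\lambda_\theta)^2=\mathbb E|\mathbb E_xt_L|^2/n.$$

This tends to zero by Lemma 3 with $\theta'=\theta$ and $r=0$. The conclusion carries over to laws of bounded density.

For Lipschitz functions $F_1,F_2$, the Gaussian covariance identity reads

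$$\mathrm{Cov}_x(F_1,F_2)=\int_0^1\mathbb E_{x,x'}[\nabla F_1(x)\cdot\nabla F_2(x')]\,dr,$$

where $x,x'$ have correlation $r$. With Lemma 3 and dominated convergence in $r$, it gives the second moments.

Next take $F=u\cdot(\lambda-\mathbb E_x\lambda)$, and apply the identity to $e^{\mathrm i\tau F}$ and $F$. The function $c(\tau)=\mathbb E_xe^{\mathrm i\tau F}$ satisfies

$$|c'(\tau)+\tau\,(u^\intercal\Xi u)\,c(\tau)|\le|\tau|\,\epsilon_n,$$

where $\epsilon_n$ does not depend on $\tau$ and $\mathbb E\epsilon_n\to0$. Integrating over $\tau\in[0,1]$ completes the proof. ∎

## Appendix B. Concentration of the free entropy and of the overlaps

### B.1 The free entropy

The partition function of an enriched model is

$$\mathcal Z=\int dP(\theta)\prod_\mu P_{\rm out}(y_\mu|\lambda_\theta(x_\mu))\,e^{-\frac12|\mathsf D(\Theta^*-\Theta)+\zeta|^2},$$

where $P$ is the prior and $\Theta^*=\Theta(\theta^*,\omega)$.

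**Lemma 4.** *We have $\mathbb E|\ln\mathcal Z-\mathbb E\ln\mathcal Z|=o(N)$.*

*Proof. Examples and noise.* Fix $(\theta^*,\omega)$. The examples are independent, and changing one changes $\ln\mathcal Z$ by at most $C$. The gradient in $\zeta$ is at most $C\sqrt N+|\zeta|$. The Efron–Stein and Gaussian Poincaré inequalities bound the conditional variance by $CN$. Let $F(\theta^*,\omega)$ be the conditional mean, so that $|F|\le CN$.

*Rotations.* Let $T_\ell(\theta)$ be the $n\times m$ matrix with columns $t_\ell(x_\mu)$. Lemma 3 with $\theta'=\theta$ and $r=0$ gives

$$\mathbb E\|T_\ell(\theta^*)\|^4\le\sum_{\mu,\mu'}\mathbb E\big(t_\ell(x_\mu)\cdot t_\ell(x_{\mu'})\big)^2=o(n^2N^2). \tag{18}$$

The same bound is immediate for $\ell=0$. Put $\mathcal T(\theta)=\sum_{\ell<L}\|T_\ell(\theta)\|$.

Move $\omega$ by $\epsilon$ in Frobenius norm. The changes satisfy $|\delta T_\ell|\le C|\delta T_{\ell-1}|+C\epsilon\|T_{\ell-1}\|$. Hence, for every $\theta$,

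$$\sum_\mu|\delta\lambda_\theta(x_\mu)|\le C\epsilon\sqrt N\,\mathcal T(\theta),\qquad|\delta\Theta|\le C\epsilon\sqrt N.$$

The labels can be coupled so that $y_\mu$ changes with probability at most $C|\delta\lambda_{\theta^*}(x_\mu)|$. For fixed labels, the first-order change of $\ln\mathcal Z$ is the posterior mean of the change in the logarithm of the integrand. With $\theta^1$ a replica, we get

$$|\nabla_\omega F|\le CN+C\sqrt N\;\mathbb E[\mathcal T(\theta^*)+\mathcal T(\theta^1)\mid\theta^*,\omega].$$

By the Nishimori identity, (18) also holds for $\theta^1$. Now (T3) gives

$$\mathbb E\,\mathrm{Var}_\omega F\le\frac Cn\big(N^2+N\cdot o(nN)\big)=o(N^2).$$

*Teacher.* Let $\bar F(\theta)=\mathbb E_\omega F(\theta,\omega)$. Suppose the bounded variable $\bar F/N$ does not concentrate. Then, along a subsequence, there are $\delta>0$ and two sets of prior probability at least $\delta$, such that $\bar F$ on the first exceeds $\bar F$ on the second by at least $\delta N$.

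By (T2), we can couple samples $\theta,\theta'$ from these sets, independently of $\omega$, at mean Hamming distance $O(\sqrt N)=o(n)$. The pair is admissible. Both $\mathbb E|a-a'|^2$ and $\mathbb E|S_\ell-S_\ell'|^2$ are $o(n)$. By spherical symmetry,

$$\mathbb E|g_{\ell-1}-g_{\ell-1}'|^2\le C\,\mathbb E|g_\ell-g_\ell'|^2+C\,\mathbb E|S_\ell-S_\ell'|^2.$$

So $\mathbb E|\Theta-\Theta'|^2=o(N)$, and all overlaps tend to $1$. Proposition 1 gives $\mathbb E(\lambda_\theta(x)-\lambda_{\theta'}(x))^2\to0$. Coupling the labels as above,

$$\mathbb E|\bar F(\theta)-\bar F(\theta')|\le Cm\,\mathbb E|\lambda_\theta(x)-\lambda_{\theta'}(x)|+C\sqrt N\,\mathbb E|\Theta-\Theta'|=o(N).$$

This is a contradiction. ∎

### B.2 Proof of Proposition 2

Realize the observation of $X$ at signal-to-noise ratio $u$ as $uX^*+B_u$, where $B$ is a Brownian motion. Let $\mathcal F_u$ be the $\sigma$-field of the data up to level $u$. Let $\bar X_u$ and $\mathsf C_u$ be the posterior mean and covariance of $X$. Fix $\delta>0$ and put

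$$\epsilon_n=\mathbb E|\bar X_{h+\delta}-\bar X_h|^2/N.$$

By (T1), $\epsilon_n$ is twice the decrease in slope of the normalized mutual information between $h$ and $h+\delta$. Concavity and differentiability of $f$ at $h$ give

$$\lim_{\delta\to0}\limsup_n\epsilon_n=0,\qquad \mathbb E|\bar X_h|^2/N\to\varrho-2f'(h).$$

Itô's formula gives

$$d\Big(\ln\mathcal Z_u+\frac{|B_u|^2}{2u}\Big)=(\bar X_u-X^*)\cdot dB_u-\frac12|X^*-\bar X_u|^2du.$$

The stochastic integral over $[h,h+\delta]$ has variance $O(N)$, and so does $|B_u|^2$. By Lemma 4 at both endpoints, $N^{-1}\int_h^{h+\delta}|X^*-\bar X_u|^2du$ concentrates in $L^1$.

Since $\bar X_u$ is a martingale, $\mathbb E|\bar X_u-\bar X_h|^2\le N\epsilon_n$ on this interval. Hence $|X^*-\bar X_h|^2/N$ is within $C\sqrt{\epsilon_n}+o(1)$ of its mean in $L^1$. Its conditional expectation given $\mathcal F_h$ is $\varrho-|\bar X_h|^2/N$, up to $o(1)$ in $L^1$. The same concentration bound therefore holds for $|\bar X_h|^2/N$.

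It remains to control the fluctuations under the posterior. By (T1), $\int_h^{h+\delta}\mathbb E|\mathsf C_u|^2du\le CN$. So some $u$ in the interval has $\mathbb E|\mathsf C_u|^2\le CN/\delta$. From

$$\mathsf C_h=\mathbb E[\mathsf C_u\mid\mathcal F_h]+\mathrm{Cov}(\bar X_u\mid\mathcal F_h)$$

we get $\mathbb E\|\mathsf C_h\|\le C\sqrt{N/\delta}+N\epsilon_n$.

Given $\mathcal F_h$, the product $X^1\cdot X^2$ has mean $|\bar X_h|^2$. Its variance is $|\mathsf C_h|^2+2\bar X_h^\intercal\mathsf C_h\bar X_h\le CN\|\mathsf C_h\|$. Altogether,

$$\limsup_n\,\mathbb E\Big|\frac{X^1\cdot X^2}N-\varrho+2f'(h)\Big|\le C\limsup_n\sqrt{\epsilon_n}.$$

Letting $\delta\to0$ proves the proposition. ∎
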